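# Topological Residual Asymmetry: A Counterexample and an Elementary Proof of a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological Residual Asymmetry (TRA) orients a pair of variables by comparing the minimum spanning trees of two rank-transformed residual clouds. The main theorem of El Bouchattaoui (2026) asserts that the TRA score tends to $1$ in small-noise additive models. We show that this statement is false: its hypotheses allow the score to tend to $-1$, and force it to tend to $0$ whenever the cause has a density and both regressions are exact. We then prove all its conclusions, for the same statistic, under corrected hypotheses. The proof counts points in cells and needs no probability beyond the inequalities of Markov, Chebyshev and Jensen. The same lemmas give the fixed-noise theorem of that paper with no added hypothesis.

## 1. Introduction

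In an additive-noise model, the residual of the effect given the cause is independent of the cause. The residual in the opposite direction is usually dependent on its regressor (Hoyer et al., 2009; Peters et al., 2014). El Bouchattaoui (2026), cited below as [EB], proposes to detect this difference geometrically. After a rank transform, the forward residual cloud should fill the unit square, while the reverse cloud should follow a curve. Theorem 3.5 of [EB], which we call the *printed theorem*, claims that a minimum spanning tree (MST) score separates the two as the noise vanishes.

Our aim was a simpler proof of that theorem. **We do not prove it as printed, because it is false** (Theorem 3.1). The obstruction is that ranks ignore scale. A tiny reverse residual can still fill the square once ranked. A tiny forward regression error can still dominate the noise and put the forward cloud on a line.

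We prove instead a corrected statement with the same statistic and the same conclusions (Theorem 3.5). It requires the forward error to be small relative to the noise, and the reverse residual to be regular and spread out. In return, it tolerates noise and reverse regression error of size $o(n^{-1/3})$, where [EB] requires $o(n^{-2/3})$.

The argument in [EB] passes through population copulas, empirical distribution bounds, Hausdorff and Gromov–Hausdorff distances, stability of persistence diagrams, and maximal spacings. Ours uses none of these. A cloud covered by few small squares has a score near $0$, and a cloud whose points are mostly well separated has a score near $1$. We check these two properties directly on the ranks.

## 2. Related Work

The statistic, its scale window and the bulk-versus-tube picture are due to [EB]. We also reuse three ideas from its proofs: a first-moment count of close pairs, inversion of the mechanism branch by branch, and averaging of centered residuals within bins. No result of [EB] is assumed. We know of no earlier correction or second proof of its main theorem.

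Blöbaum et al. (2019, Lemma 1) showed that, for an invertible mechanism, the reverse residual has the same order of magnitude as the noise. This fact lies behind Theorem 3.1(ii). Daniušis (2026, Theorem 1) proved that a different rank-based score orients non-injective mechanisms correctly at small noise. Corollary 3.6 is a result of that kind for TRA.

Coverings of rank plots are used to measure dependence by Rudra and Wright (2014) and Yang et al. (2025). Close pairs in a uniform permutation are studied by Blackburn et al. (2019). Ordinary cross-fitting does not decouple statistics built from pairs, which Escanciano and Terschuur (2022) address by changing the folds. We keep the folds of [EB] and use the standard exponential-moment bound on an expected maximum (Boucheron et al., 2013, Section 2.5).

## 3. Theoretical Setup

Appendix A contains the one fact about spanning trees that we need, and Appendix B contains the proofs. Let $(X_i,\varepsilon_i)_{i\le n}$ be i.i.d. copies of $(X,\varepsilon)$, where $\varepsilon$ is centered and independent of $X$. We observe $X_i$ and
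$$Y_{n,i}=f(X_i)+\sigma_n\varepsilon_i ,$$
where $(\sigma_n)$ is positive and bounded. Put
$$Y_n=f(X)+\sigma_n\varepsilon,\qquad m_n(y)=\mathbb E[X\mid Y_n=y],\qquad \xi_n=X-m_n(Y_n).$$

The indices are split deterministically into a fixed number $K\ge2$ of folds $I_k$, with $i\in I_{k(i)}$. The regressors $\hat f^{(-k)}$ and $\hat g^{(-k)}$ are functions of the observations outside $I_k$. We call them *exact* if they equal $f$ and $m_n$. The residuals are
$$r_i^{\to}=Y_{n,i}-\hat f^{(-k(i))}(X_i),\qquad r_i^{\leftarrow}=X_i-\hat g^{(-k(i))}(Y_{n,i}).$$

**The score.** The map $T_n$ replaces each coordinate by its rank divided by $n+1$, with ties broken by index. Fix $\kappa>0$ and $c_\beta>1$, and let $\alpha_n=\kappa n^{-2/3}$ and $\beta_n=c_\beta\alpha_n$. For a planar cloud $\mathcal R$ of $n$ points, set
$$S(\mathcal R)=\frac1{n-1}\sum_{e\in\operatorname{MST}(\mathcal R)}\frac{(\min\{|e|,\beta_n\}-\alpha_n)_+}{\beta_n-\alpha_n}\in[0,1],$$
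where $|e|$ is Euclidean length. This is $\overline{\mathrm{TP}}_0^{[\alpha_n,\beta_n]}$ in [EB]. Define
$$S_n^\to=S\big(T_n\{(X_i,r_i^\to)\}\big),\qquad S_n^\leftarrow=S\big(T_n\{(Y_{n,i},r_i^\leftarrow)\}\big),\qquad \Delta_n=S_n^\to-S_n^\leftarrow .$$
Given deterministic thresholds $\tau_n\downarrow0$, the *TRA rule* answers $X\to Y$ if $\Delta_n>\tau_n$, answers $Y\to X$ if $\Delta_n<-\tau_n$, and otherwise abstains.

### 3.1 The Printed Theorem

Assumptions 3.2–3.4 of [EB] are as follows.

- **(P1)** $X$ is supported on a compact interval $I$. The function $f$ is $C^1$ on $I$. Between finitely many breakpoints it is strictly monotone, with $0<c_f\le|f'|\le C_f$. The noise is sub-Gaussian with a continuous density.
- **(P2)** Some compact interval $J\Subset f(I)$, avoiding the values of $f$ at interior breakpoints, has $\mathbb P(Y_n\in J)\to1$. On $J$, the densities of $Y_n$ are uniformly bounded below and the $m_n$ are uniformly equicontinuous.
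- **(P3)** For each $k$, $\mathbb E\|\hat f^{(-k)}-f\|^2_{L^2(\mathbb P_X)}\to0$. Moreover, $\sigma_n\sqrt{\log n}=o(\alpha_n)$ and
$$\delta_n:=\max_{i:\,Y_{n,i}\in J}\big|\hat g^{(-k(i))}(Y_{n,i})-m_n(Y_{n,i})\big|=o_{\mathbb P}(\alpha_n).$$

The printed theorem says that $\sigma_n\downarrow0$ and (P1)–(P3) imply
$$S_n^\to\xrightarrow{\mathbb P}1,\qquad S_n^\leftarrow\xrightarrow{\mathbb P}0,\qquad\Delta_n\xrightarrow{\mathbb P}1, \tag{1}$$
and, for every choice of $\tau_n\downarrow0$,
$$\mathbb P(\text{TRA answers }X\to Y)\to1,\qquad\mathbb P(\text{TRA abstains})\to0. \tag{2}$$

**Theorem 3.1 (Failure of the printed theorem).**

(i) *Let $X$ be uniform on $[0,1]$, let $f(x)=x$ on $I=[-1,2]$, and let $\varepsilon$ have density $(1-|u|)_+$. Take*
$$\sigma_n=n^{-4},\qquad\hat f^{(-k)}(x)=(1-1/n)x,\qquad\hat g^{(-k)}(y)=y.$$
*Then (P1)–(P3) hold, but $S_n^\to\to0$ and $S_n^\leftarrow\to1$ in probability. Hence TRA answers $Y\to X$ with probability tending to one.*

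(ii) *In every model satisfying (P1) in which $X$ has a density, exact regressors give $S_n^\to\to1$, $S_n^\leftarrow\to1$ and $\Delta_n\to0$ in probability.*

(iii) *No rule based on the sample can consistently identify which column is the cause in all models satisfying (P1)–(P3).*

**Reading the hypotheses.** We take "supported on $I$" to mean $\mathbb P(X\in I)=1$. If the support must equal $I$ and $\Subset$ means "compact subset of", the same example works with $I=[0,1]$. If the support must equal $I$ and $J$ must lie in the interior of $f(I)$, the printed theorem is vacuous. Indeed, $\mathbb P(Y_n\in J)\to1$ forces $f(X)\in J$ almost surely, and hence $f(I)\subset J$.

**Where the printed proof breaks.** Its Step 2 treats the reverse copula map as Lipschitz uniformly in $n$. But (P1) gives $\xi_n=O_{\mathbb P}(\sigma_n)$, by (3) below, so the Lipschitz constant is at least of order $1/\sigma_n$. Its Step 3 neglects a perturbation of size $n^{-1/2}$, although the score divides by $\beta_n-\alpha_n\asymp n^{-2/3}$. Finally, the forward regression error is never compared with $\sigma_n$.

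### 3.2 Small Noise Regime

By Theorem 3.1(iii), the hypotheses have to change. We use the following three.

**Assumption 3.2 (Branches).** $X$ takes values in a compact interval $I$. This interval is a finite union of intervals, called branches, on each of which $|f(x)-f(x')|\ge c_f|x-x'|$, with $c_f>0$. The noise has a density.

**Assumption 3.3 (Non-degenerate reverse residual).** There are a Borel set $A$, a compact interval $J$ and constants $\theta\in(0,1]$, $C_0>0$ such that the events $E_n=\{X\in A,\ Y_n\in J\}$ have $\liminf\mathbb P(E_n)\ge\theta$, and:

(i) $|m_n(y)-m_n(y')|=o(n^{-1/3})$ uniformly over $y,y'\in J$ with $|y-y'|\le\alpha_n$;

(ii) $\mathbb P(E_n,\ |\xi_n-u|\le t)\le C_0(t+\sigma_n)$ for all $u\in\mathbb R$, all $t>0$ and all large $n$.

**Assumption 3.4 (Error sizes).**

(i) $\|\hat f^{(-k)}-f\|_{L^2(\mathbb P_X)}=o_{\mathbb P}(\sigma_n)$ for each $k$.

(ii) $\delta_n=o_{\mathbb P}(n^{-1/3})$, with $J$ as in Assumption 3.3.

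(iii) $\sigma_n=o(n^{-1/3})$.

**Remarks.** Three conditions go beyond (P1)–(P3).

- Assumption 3.3(i) quantifies the continuity in (P2). Uniformly Lipschitz $m_n$ satisfy it. We do not claim that it is necessary.
- Assumption 3.3(ii) holds if the $\xi_n$ have uniformly bounded densities. It cannot be dropped, as the model of Theorem 3.1(i) with exact regressors shows.
- Assumption 3.4(i) cannot be replaced by $L^2$ consistency. The forward half of the counterexample works for any $f$, with $\hat f(x)=f(x)-x/n$.

In the other direction, we drop sub-Gaussianity, continuity of the noise density, differentiability of $f$, and the lower bound on the density of $Y_n$. The noise exponent $1/3$ is sharp: if $n^{1/3}\sigma_n\to\infty$ and $X$ has a density, exact regressors give $\Delta_n\to0$ by Lemmas B.2 and B.3.

**Theorem 3.5 (Corrected small-noise consistency).** *Under Assumptions 3.2–3.4,*
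$$S_n^\to\xrightarrow{\mathbb P}1,\qquad S_n^\leftarrow\le1-\theta+o_{\mathbb P}(1).$$
*Consequently (2) holds. If $\theta=1$, then (1) holds as well.*

For example, take $f(x)=|x|$ with $X$ uniform on $[-1,1]$. Then $m_n=0$ and $\xi_n=X$, so Assumption 3.3 holds with $A=[-1,1]$, $J=[0,1]$ and $\theta=1$. For piecewise smooth models in general, the deciding property is whether $f$ is injective.

**Corollary 3.6 (Dichotomy).** *Let $f$ be continuous on a compact interval $I$, and $C^2$ with $|f'|\ge c_f>0$ outside a finite set. Let $X\in I$ have a positive $C^1$ density on $I$, and let $\varepsilon$ have a density and finite variance. Suppose that $\sigma_n=o(n^{-1/3})$ and that the regressors are exact. If $f$ is injective, then $\Delta_n\to0$ in probability. Otherwise Assumption 3.3 holds for some $\theta>0$, and (2) follows.*

### 3.3 Fixed Noise Regime

Let $\sigma_n\equiv\sigma>0$. The variant TRA-s of [EB] sorts the observations into $B_n$ equal bins according to $T_n(Y_{n,i})\in(0,1]$. Each nonempty bin contributes the mean of its points $(T_n(Y_{n,i}),r_i^\leftarrow)$. The resulting cloud $\widehat{\mathcal R}_n$ is scored with the window belonging to its own cardinality.

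**Theorem 3.7 (Fixed-noise limits).** *Suppose that $X$ lies in a compact interval $I$, that $\varepsilon$ has a density, and that $\|\hat f^{(-k)}-f\|_{L^2(\mathbb P_X)}\to0$ in probability for each $k$. Let $B_n\to\infty$ with $B_n^{7/3}/n\to0$. Suppose the bin means of $(\hat g^{(-k(i))}-m_n)(Y_{n,i})$ are uniformly $o_{\mathbb P}(B_n^{-2/3})$. Then $S_n^\to\to1$ and $S(\widehat{\mathcal R}_n)\to0$, in probability and in mean.*

This contains Theorem 3.9 of [EB]. In particular, it omits the noise condition in (P3), which that theorem lists but fixed noise cannot meet.

**Conclusion.** The printed small-noise theorem fails because ranking enlarges the quantities that its proof discards. Once the hypotheses account for this, its conclusions follow by packing in the forward direction and covering in the reverse direction. In the piecewise smooth setting, a positive limiting score gap comes from non-injectivity of the mechanism.

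## Impact Statement

These results concern asymptotic guarantees, and we have not re-examined the experiments of [EB]. They show that the printed theorem should not be used to justify TRA orientations of invertible mechanisms.

## References

Blackburn, S. R., Homberger, C., and Winkler, P. The minimum Manhattan distance and minimum jump of permutations. *J. Combin. Theory Ser. A*, 2019. arXiv:1706.01557.

Blöbaum, P., Janzing, D., Washio, T., Shimizu, S., and Schölkopf, B. Analysis of cause-effect inference by comparing regression errors. *PeerJ Computer Science* 5:e169, 2019.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities.* Oxford University Press, 2013.

Daniušis, P. Graph Dirichlet energy for fitting-free bivariate causal inference. arXiv:2610.21892, 2026.

El Bouchattaoui, M. Topological residual asymmetry for bivariate causal direction. arXiv:2602.00427, 2026.

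Escanciano, J. C. and Terschuur, J. R. Debiased machine learning U-statistics. arXiv:2206.05235, 2022.

Gower, J. C. and Ross, G. J. S. Minimum spanning trees and single linkage cluster analysis. *Applied Statistics* 18, 1969.

Hoyer, P., Janzing, D., Mooij, J., Peters, J., and Schölkopf, B. Nonlinear causal discovery with additive noise models. *Advances in Neural Information Processing Systems* 21, 2009.

Peters, J., Mooij, J., Janzing, D., and Schölkopf, B. Causal discovery with continuous additive noise models. *JMLR* 15:2009–2053, 2014.

Rudra, P. and Wright, F. A. A procedure to detect general association based on concentration of ranks. arXiv:1409.8198, 2014.

Yang, X., Azadkia, M., and Wang, T. Coverage correlation: detecting singular dependencies between random variables. arXiv:2508.06402, 2025.

## Appendix A. Background

The following is a form of the classical link between MSTs and single-linkage clusters (Gower and Ross, 1969).

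**Lemma A.1 (Covering and packing).** *Let $\mathcal R$ have $n\ge2$ points.*

(i) *If $\mathcal R$ is a union of $N$ sets of diameter at most $\alpha_n$, then $S(\mathcal R)\le(N-1)/(n-1)$.*

(ii) *If deleting $D$ points leaves all pairwise distances at least $2\beta_n$, then $S(\mathcal R)\ge1-2D/(n-1)$.*

*Proof.* (i) Remove from the MST all edges longer than $\alpha_n$. Two points within distance $\alpha_n$ stay connected, since otherwise exchanging an edge would shorten the tree. So at most $N$ components remain, and at most $N-1$ edges were removed. Only removed edges contribute to $S$, each at most $1/(n-1)$.

(ii) A deleted point is closer than $\beta_n$ to at most one retained point. So at least $n-2D$ points have no other point of $\mathcal R$ closer than $\beta_n$. Root the MST. Each such point, except possibly the root, has its own parent edge, which contributes $1/(n-1)$. ∎

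## Appendix B. Proofs

Write $Y_i=Y_{n,i}$ and $\xi_{n,i}=X_i-m_n(Y_i)$, and let $p$ be the density of $\varepsilon$. Put
$$M=\lceil2(n+1)\beta_n\rceil=O(n^{1/3}).$$
Given points $(a_i,b_i)_{i\le n}$, call two distinct indices *adjacent* if their $a$-ranks differ by at most $M$. Each index is adjacent to at most $2M$ others.

**Auxiliary lemmas.** The first lemma is deterministic, and the other two are applications of it. Theorem 3.5 needs only the first two.

**Lemma B.1 (From ranks to values).** *Let $L,h>0$, and let $G$ be a set of indices with $|b_i|\le L$ for $i\in G$. Let $Z$ count the ordered adjacent pairs $(i,j)\in G^2$ with $|b_i-b_j|\le h$. Then*
$$1-S\big(T_n\{(a_i,b_i)\}\big)\le\frac2{n-1}\Big(n-|G|+Z+M\big(2L/h+1\big)\Big).$$

**Lemma B.2 (Forward cloud).** *If $\varepsilon$ has a density and Assumption 3.4(i) holds, then $S_n^\to\to1$ in probability.*

**Lemma B.3 (Thick reverse cloud).** *Suppose that $X$ and $\varepsilon$ have densities, that $\hat g^{(-k)}=m_n$, and that $\|\xi_n\|_{L^2}=o(n^{1/3}\sigma_n)$. Then $S_n^\leftarrow\to1$ in probability.*

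### B.1 Theorem 3.1

**Part (i), Step 1 (the hypotheses hold).** Condition (P1) holds with no interior breakpoint. Take $J=[0,1]$ and $n\ge2$. Then $\mathbb P(Y_n\notin J)\le2\sigma_n$. At $y\in J$, the density of $Y_n$ is $\mathbb P(y-\sigma_n\varepsilon\in[0,1])\ge1/2$.

Each $m_n$ is continuous on $J$, being a ratio of continuous functions with positive denominator. Also $|m_n(y)-y|\le\sigma_n$, because $|X-Y_n|\le\sigma_n$. A uniformly convergent sequence of continuous functions on $J$ is uniformly equicontinuous, so (P2) holds. The forward risk is at most $n^{-2}$ and $\delta_n\le\sigma_n=n^{-4}$, so (P3) holds.

**Step 2 (the forward cloud is a line).** With probability at least $1-\binom n2\,4n^{-3}\ge1-2/n$, all gaps $|X_i-X_j|$ exceed $2n^{-3}$. On this event, both $r_i^\to=X_i/n+n^{-4}\varepsilon_i$ and $Y_i=X_i+n^{-4}\varepsilon_i$ are in the same order as the $X_i$. The ranked forward cloud is then $\{(j,j)/(n+1):j\le n\}$. Its MST edges have length $\sqrt2/(n+1)$, which is below $\alpha_n$ for large $n$. Thus $S_n^\to=0$.

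**Step 3 (the reverse cloud is a random permutation).** We have $r_i^\leftarrow=-\sigma_n\varepsilon_i$. On the same event, the ranked reverse cloud therefore equals $\Pi=T_n\{(X_i,-\varepsilon_i)\}$. Unconditionally, $\Pi$ is the plot of a uniform permutation. Its expected number of pairs closer than $\beta_n$ is at most $nM\cdot2M/(n-1)=O(n^{2/3})$. Every MST edge shorter than $\beta_n$ is such a pair, so $\mathbb E[1-S(\Pi)]=O(n^{-1/3})$.

**Part (ii).** Under (P1), $f'$ is continuous, so $|f'|\ge c_f$ holds on all of $I$ and $f'$ has constant sign. Hence $f^{-1}$ exists and extends to a $(1/c_f)$-Lipschitz function $\phi$ on $\mathbb R$. Conditional expectation minimizes squared error, so
$$\|\xi_n\|_{L^2}\le\|X-\phi(Y_n)\|_{L^2}\le\sigma_n\|\varepsilon\|_{L^2}/c_f. \tag{3}$$
Now apply Lemmas B.2 and B.3.

**Part (iii).** In the model of (i), the joint density on $[0,1]^2$ is $p((y-x)/\sigma_n)/\sigma_n$, which is symmetric in $x$ and $y$. Some sample point leaves this square with probability at most $2n\sigma_n$. So exchanging the columns changes the probability of any event by at most $2n\sigma_n\to0$. If a rule names the first column with probability tending to one, it still does so after the exchange, when that answer is wrong. ∎

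### B.2 Theorem 3.5

**Proof strategy.** The forward limit is Lemma B.2. For the reverse cloud, we cover nearly $\theta n$ of its points by few small squares and apply Lemma A.1(i).

Fix $\eta\in(0,1)$, put $t=\eta^2n^{-1/3}$, and write $r_i=r_i^\leftarrow$. Constants $C$ depend on neither $\eta$ nor $n$, and $n$ is large in terms of $\eta$. Call $i$ *good* if
$$X_i\in A,\qquad Y_i\in J,\qquad\sigma_n|\varepsilon_i|\le t,\qquad|r_i-\xi_{n,i}|\le t.$$
Since $\liminf\mathbb P(E_n)\ge\theta$, Assumption 3.4(ii)–(iii) shows that at least $\theta n-o_{\mathbb P}(n)$ indices are good.

**Step 1 (few good residuals lie in crowded cells).** Cut the real line into cells of length $t$. Since $|\xi_{n,i}|\le|I|$, only $O(1/t)$ fixed cells can contain a good residual.

A good $r_i$ in the cell with midpoint $u$ satisfies $X_i\in A$, $Y_i\in J$ and $|\xi_{n,i}-u|\le2t$. The number of indices with these three properties is binomial, with mean at most $3C_0nt$ by Assumption 3.3(ii). By Chebyshev's inequality and a union bound, with probability $1-O(1/(nt^2))\to1$ no cell contains more than $4C_0nt$ good residuals. We work on this event.

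Call a cell *crowded* if it contains more than $\eta n^{2/3}$ residuals, good or not. There are at most $n^{1/3}/\eta$ crowded cells. Together they contain at most $4C_0\eta n$ good residuals. Retain the good indices whose cells are not crowded.

**Step 2 (grouping).** Sort the retained indices by $Y$-rank. Start a new block whenever $Y_i$ or $T_n(Y_i)$ crosses a multiple of $\alpha_n/2$. This gives at most $C/\alpha_n$ blocks. If $i,j$ share a block and $X_i,X_j$ share a branch, then Assumptions 3.2 and 3.3(i) give
$$|r_i-r_j|\le\frac{\alpha_n+2t}{c_f}+|m_n(Y_i)-m_n(Y_j)|+2t\le Ct .$$
So the residuals of one block and one branch meet at most $C$ cells. Splitting the retained indices by block, branch and cell therefore gives at most $C/\alpha_n$ groups.

**Step 3 (covering).** After ranking, each group has width at most $\alpha_n/2$. Its height is at most $\eta n^{-1/3}$, because its cell is not crowded. Hence all groups together are covered by at most
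$$\frac C{\alpha_n}\Big(1+\frac{2\eta n^{-1/3}}{\alpha_n}\Big)\le C'\eta n$$
squares of side $\alpha_n/2$. Cover each remaining point by a singleton. Lemma A.1(i) gives
$$S_n^\leftarrow\le1-\theta+(4C_0+C')\eta+o_{\mathbb P}(1).$$
As $\eta$ is arbitrary, the reverse bound follows. Thus $\Delta_n\ge\theta-o_{\mathbb P}(1)$, which gives (2), and also (1) when $\theta=1$. ∎

### B.3 Proof of Lemmas

*Proof of Lemma B.1.* Delete the indices outside $G$, and the first index of each pair counted by $Z$. Partition $[-L,L]$ into at most $2L/h+1$ intervals of length at most $h$. From each interval delete the $M$ remaining indices of highest $b$-rank, or all of them if there are fewer.

Consider two survivors. If their $b$-values lie in the same interval, they are not adjacent, so their $a$-ranks differ by more than $M$. Otherwise, the $M$ indices deleted from the lower of the two intervals lie between them in $b$-rank. In both cases their ranked points are more than $M/(n+1)\ge2\beta_n$ apart. Apply Lemma A.1(ii). ∎

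*Proof of Lemma B.2.* Let $e_i=(\hat f^{(-k(i))}-f)(X_i)/\sigma_n$. Ranks ignore scale, so we may take $a_i=X_i$ and $b_i=\varepsilon_i-e_i$. Fix $\eta\in(0,1)$ and set
$$W=\{u:|u|\le1/\eta,\ p(u)\le1/\eta\},\qquad Q=\sup_u\mathbb P(|\varepsilon-u|\le2\eta)>0.$$
We apply Lemma B.1 with $G=\{i:|e_i|\le\eta,\ \varepsilon_i\in W\}$, $L=2/\eta$ and $h=n^{-1/2}$.

**Step 1 (the terms other than $Z$).** We have $M(2L/h+1)=O(n^{5/6})$. Since $X_i$ is independent of $\hat f^{(-k(i))}$,
$$\mathbb P(|e_i|>\eta)\le\max_k\,\mathbb E\min\Big\{1,\frac{\|\hat f^{(-k)}-f\|^2_{L^2(\mathbb P_X)}}{\eta^2\sigma_n^2}\Big\}\to0 .$$
So $\mathbb E(n-|G|)\le n\,\mathbb P(\varepsilon\notin W)+o(n)$.

**Step 2 (decoupling).** Residuals in different folds are dependent, since each regressor has seen the other's noise. To handle this, fix an index $i$ and a fold, and let $H$ be the set of indices in that fold adjacent to $i$. Condition on all the $X$'s, which determine $H$, and on all noise variables except $\varepsilon_i$ and $\varepsilon_H=(\varepsilon_j)_{j\in H}$. Probabilities in Steps 2 and 3 are conditional.

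By cross-fitting, $e_i$ is now a function of $\varepsilon_H$ alone, and each $e_j$ with $j\in H$ is a function of $\varepsilon_i$ alone. (They are constants if the fold contains $i$.) The two brackets in
$$b_i-b_j=(\varepsilon_i+e_j)-(\varepsilon_j+e_i)$$
are therefore independent. Define
$$q_j(u)=\mathbb P\big(|e_j|\le\eta,\ |\varepsilon_i+e_j-u|\le2h\big).$$
Then $\int q_j\le4h$ by Fubini's theorem, and $q_j\le Q$ once $2h\le\eta$.

Let $\Lambda=h\mathbb Z\cap[-1,1]$, so that $|\Lambda|\le n$ for large $n$. Let $s^*$ be a point of $\Lambda$ nearest to $e_i$. If $(i,j)$ is counted by $Z$, then $\varepsilon_j\in W$, $|e_j|\le\eta$ and $|\varepsilon_i+e_j-(\varepsilon_j+s^*)|\le2h$. Integrating over $\varepsilon_i$ first, the expected number of such $j\in H$ is at most
$$\mathbb EV_{s^*}\le\mathbb E\max_{s\in\Lambda}V_s,\qquad\text{where}\quad V_s=\sum_{j\in H}q_j(\varepsilon_j+s)\,\mathbf 1\{\varepsilon_j\in W\}.$$

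**Step 3 (the maximum).** Each $V_s$ is a sum of independent variables in $[0,Q]$, and $\mathbb EV_s\le2M\cdot4h/\eta=O(n^{-1/6})$. Take $\lambda=\frac16\log n$. By convexity, $e^{\lambda x}\le1+e^\lambda x$ on $[0,1]$, so
$$\mathbb Ee^{\lambda V_s/Q}\le\exp\big(n^{1/6}\,\mathbb EV_s/Q\big)\le C_\eta .$$
The constant $C_\eta$ does not depend on $n$, $s$, $i$ or the conditioning. By Jensen's inequality,
$$\mathbb E\max_sV_s\le\frac Q\lambda\log\sum_s\mathbb Ee^{\lambda V_s/Q}\le\frac Q\lambda\log(nC_\eta)=6Q+o(1).$$

**Step 4 (conclusion).** Summing over $i$ and the $K$ folds gives $\mathbb EZ\le6KQn+o(n)$. By Lemma B.1,
$$\limsup_n\mathbb E[1-S_n^\to]\le2\,\mathbb P(\varepsilon\notin W)+12KQ.$$
Both terms vanish as $\eta\downarrow0$, because $\varepsilon$ has a density. ∎

*Proof of Lemma B.3.* Take $a_i=Y_i$ and $b_i=\xi_{n,i}/\sigma_n$, and let $v=\|b_1\|_{L^2}=o(n^{1/3})$. Given all the $Y$'s, the $b_i$ are independent and have densities; in particular $v>0$. By Bayes' formula, the conditional density of $b_i$, evaluated at $b_i$, is
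$$d_i=\frac{p_X(X_i)\,p(\varepsilon_i)}{p_{Y_n}(Y_i)} .$$
These variables are bounded in probability. Indeed, the law of the numerator is fixed, $(Y_n)$ is tight, and $\mathbb P(p_{Y_n}(Y_n)\le s)\le2Rs+\mathbb P(|Y_n|>R)$ for all $R,s>0$.

Fix $\eta>0$. Apply Lemma B.1 with $L=v/\eta$, $h=\sqrt{v/n}$ and $G=\{i:|b_i|\le L,\ d_i\le1/\eta\}$. Given the $Y$'s, an adjacent pair is counted by $Z$ with probability at most $2h/\eta$. Hence
$$\mathbb EZ+M(2L/h+1)\le6M\sqrt{nv}/\eta+M=o(n).$$
By Markov's inequality, $\mathbb P(|b_1|>L)\le\eta^2$. Therefore
$$\limsup_n\mathbb E[1-S_n^\leftarrow]\le2\eta^2+2\limsup_n\mathbb P(d_1>1/\eta),$$
which vanishes as $\eta\downarrow0$. ∎

### B.4 Corollary 3.6

The finite exceptional set cuts $I$ into monotone branches, so Assumptions 3.2 and 3.4 hold. If $f$ is injective, its inverse is $(1/c_f)$-Lipschitz. Then (3) and Lemmas B.2 and B.3 give $\Delta_n\to0$.

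Suppose $f$ is not injective. Then some two consecutive branches have opposite monotonicity. Their images share an open interval $O$, which we shrink to avoid the images of all branch endpoints.

**Step 1 (choice of $A$ and $J$).** Let $\phi_j$ be the inverse branches. Summing over the branches whose image contains $y$, put
$$q(y)=\sum_jp_X(\phi_j(y))\,|\phi_j'(y)|,\qquad w(y)=\sum_j\phi_j(y)\,p_X(\phi_j(y))\,|\phi_j'(y)|.$$
Here $q$ is the density of $f(X)$. Both functions are bounded on $\mathbb R$ and $C^1$ on $O$, and $q>0$ on $O$. So $m=w/q$ is $C^1$ on $O$.

At a given point of $O$, $m'$ cannot equal both a positive and a negative $\phi_j'$. Hence there are an inverse branch $\phi$ and a nondegenerate compact interval $J\subset O$ on which $|\phi'-m'|\ge c>0$. Take $A=\phi(J)$. Since $f(X)$ has no atoms, $\mathbb P(E_n)\to\theta:=\mathbb P(X\in A)>0$.

**Step 2 (Assumption 3.3).** Boundedness and local smoothness give $|q(y-z)-q(y)|+|w(y-z)-w(y)|\le C|z|$ for $y\in J$ and $z\in\mathbb R$. Thus, uniformly on $J$,
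$$m_n(y)=\frac{\mathbb E\,w(y-\sigma_n\varepsilon)}{\mathbb E\,q(y-\sigma_n\varepsilon)}=m(y)+O(\sigma_n).$$
This proves part (i) of the assumption.

On $E_n$, both $f(X)$ and $Y_n$ lie in $J$, and $X=\phi(f(X))$. Hence
$$\big|\xi_n-(\phi-m)(f(X))\big|\le C\sigma_n(1+|\varepsilon|).$$
Since $q$ is bounded and $|\phi'-m'|\ge c$, for all $u$ and all $s>0$ we have
$$\mathbb P\big(f(X)\in J,\ |(\phi-m)(f(X))-u|\le s\big)\le Cs.$$
Condition on $\varepsilon$, take $s=t+C\sigma_n(1+|\varepsilon|)$, and average. This proves part (ii), so Theorem 3.5 applies. ∎

### B.5 Theorem 3.7

Lemma B.2 gives the forward limit. Write $B=B_n$. For large $n$, every bin contains at least $n/(2B)$ indices, so $\widehat{\mathcal R}_n$ has $B$ points.

Given the $Y$'s, the bins are fixed and the $\xi_{n,i}$ are independent, centered and bounded by $|I|$. Each of their bin means has variance at most $2|I|^2B/n=o(\alpha_B^2)$. By Chebyshev's inequality, the expected number of these means exceeding $\alpha_B/8$ in absolute value is $o(B)$. With probability tending to one, the regression error moves every bin mean by at most $\alpha_B/8$.

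So all but $o_{\mathbb P}(B)$ points of $\widehat{\mathcal R}_n$ lie in $[0,1]\times[-\alpha_B/4,\alpha_B/4]$. This strip is covered by $O(B^{2/3})$ squares of side $\alpha_B/2$, and Lemma A.1(i) gives $S(\widehat{\mathcal R}_n)\to0$ in probability. Both scores are bounded, so they also converge in mean. ∎
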